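# Isospectral Steering under a Speed Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** In isospectral steering, a covariance is driven by a symmetric gain whose eigenvalues are fixed and whose eigenvectors rotate. We ask what remains reachable when the angular speed of the eigenvectors, measured in the Frobenius norm, is at most $\omega$. For an isotropic initial covariance, the known majorization condition must be supplemented by one explicit inequality, which involves only the eigenvalue gaps of size at least $2\omega$. The two conditions are necessary at every horizon. They are sufficient up to a time margin that is independent of the horizon, or logarithmic in it when some gap equals $2\omega$. For a nonzero traceless gain in dimension at least three, covariances of equal determinant can all be steered to one another if and only if $\omega$ exceeds half the largest gap between consecutive eigenvalues. Above this threshold the speed limit causes only a bounded delay, from any initial covariance. We also determine the best decay rate that a bounded time-varying rotation can give to a symmetric linear system.

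## 1 Introduction

We study the Lyapunov equation
$$
\dot\Sigma_t=A_t\Sigma_t+\Sigma_tA_t,\qquad A_t=U_tDU_t^\top,\quad U_t\in O(n), \tag{1}
$$
where $D=\operatorname{diag}(\mathbf d)$ is fixed, $d_1\ge\dots\ge d_n$, and the frame $U_t$ is the control. Sabbagh and Georgiou [1] introduced this system, motivated by the observation in [2] that gains which minimize shear have constant eigenvalues. They proved that $\Sigma_T$ is reachable from $\Sigma_0=I$ at time $T$ exactly when its vector of eigenvalues $\boldsymbol\lambda_T$ satisfies the majorization
$$
\tfrac12\log\boldsymbol\lambda_T\prec T\mathbf d \tag{2}
$$
[1, Theorems 9 and 10]. They deduced that any nonzero traceless $D$ can steer between any two covariances of equal determinant.

The protocols behind these results permute the eigenvectors instantaneously. A physical trap or straining flow can only be turned at a finite rate. Variation of the gain in time is also one of the two parts of Brockett's attention [3], [4]. This leads to our question: *how fast must the eigenvectors turn, and what is lost when they turn more slowly?*

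The answer depends on the gaps $g_k=d_k-d_{k+1}$. At angular speed $\omega$, a gap smaller than $2\omega$ is no obstacle over long horizons. Across a gap of size at least $2\omega$, stretching can be passed from the upper eigenvalues to the lower ones only at a limited rate. Moreover, these wide gaps compete: over long horizons, nothing is gained by acting on several of them at once. The polytope (2) is therefore cut by a single hyperplane.

The number $2\omega$ is familiar from other settings.

- A gap larger than twice the size of a perturbation produces an invariant cone. This is the sharp spectral gap condition for inertial manifolds of Miklavčič [5] and Romanov [6], and Lemma 6 below is a version of that argument.
- When all gaps are narrower, Eden, Kalantarov and Zelik [7] used time-periodic planar rotations to pass modes from one eigenvalue to the next. Our swaps use the same idea.
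- For $n=2$ our system amounts to Dubins' car in the hyperbolic plane, whose controllability threshold is known [8].

The main contribution here is the sharp inequality that couples the wide gaps, together with its converse. They give the limit shape of the reachable spectra for every $D$ and every $\omega$. This shape is a continuous-time instance of the joint spectrum of Breuillard and Sert [9], and to our knowledge it has not been determined before. A second contribution concerns the theorem of Crauel, Damm and Ilchmann [10] that a matrix of negative trace can be stabilized by adding a sufficiently large skew-symmetric matrix. For symmetric matrices and time-varying rotations, we find the optimal decay rate at every prescribed size of the rotation.

Section 2 formulates the problem and Section 3 states the main results. Section 4 contains the technical lemmas, and Section 5 proves the reachability theorem. Section 6 treats controllability, stabilization, and a limit on $\dot A_t$. Section 7 gives an example and Section 8 concludes.

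### Notation

Throughout, $n\ge2$. We write $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, and $\sigma_1\ge\dots\ge\sigma_n$ for singular values. The standard basis is $\mathbf e_1,\dots,\mathbf e_n$. We set $\mathbf e_{ij}=\mathbf e_i-\mathbf e_j$ and $e^{\mathbf x}=\operatorname{diag}(e^{x_1},\dots,e^{x_n})$. "Decreasing" is meant in the weak sense.

The relation $\mathbf x\prec\mathbf m$ means that the two vectors have equal sums and that, for each $k$, the $k$ largest entries of $\mathbf x$ sum to at most the $k$ largest of $\mathbf m$. Equivalently, $\mathbf x$ lies in the convex hull $\operatorname{Perm}(\mathbf m)$ of the permutations of $\mathbf m$ [11, Ch. 2]. The letters $C,C_0,C_1$ denote constants that depend only on $D$ and $\omega$.

## 2 The Problem of speed-limited steering

Fix $\omega>0$. A protocol is *admissible* if $t\mapsto U_t$ is Lipschitz and
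$$
\tfrac12\|\dot U_t\|_F^2\le\omega^2\quad\text{for a.e. }t. \tag{3}
$$
The initial frame $U_0$ is free. With this normalization, a rotation in a single plane may have angular velocity up to $\omega$.

**Problem 1.** Describe the set $\mathcal R_\omega(\Sigma_0,D,T)$ of covariances to which (1) can be steered from $\Sigma_0>0$ at time $T$ by admissible protocols.

As in [1], $\mathcal R(\Sigma_0,D,T)$ denotes the reachable set when $U_t$ is only required to be measurable.

**Remark 2 (the moving frame).** Let $\dot X_t=A_tX_t$ with $X_0=I$, so that $\Sigma_t=X_t\Sigma_0X_t^\top$. Put $\Omega_t=-U_t^\top\dot U_t$ and $Y_t=U_t^\top X_tU_0$. Then
$$
\dot Y_t=(D+\Omega_t)Y_t,\qquad Y_0=I,\qquad \Omega_t^\top=-\Omega_t, \tag{4}
$$
and (3) reads $\sum_{i<j}\Omega_{ij}^2\le\omega^2$. This implies $\|\Omega_t\|\le\omega$, since the nonzero singular values of a skew-symmetric matrix come in pairs.

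Conversely, every measurable skew-symmetric $\Omega_t$ with $\sum_{i<j}\Omega_{ij}^2\le\omega^2$ comes from an admissible protocol, and either $U_0$ or $U_T$ may be prescribed. Thus $\Sigma_T\in\mathcal R_\omega(I,D,T)$ if and only if $\Sigma_T$ has the same eigenvalues as $Y_TY_T^\top$ for some such $\Omega$.

## 3 Conditions for Reachability under a Speed Limit

Call the gap $g_k$ *wide* if $g_k\ge2\omega$, and let $\mathcal W$ be the set of indices of wide gaps. For $g\ge2\omega$ define
$$
\ell(g)=\frac g2-\sqrt{\frac{g^2}4-\omega^2},\qquad \ell_k=\ell(g_k).
$$
This is the smaller root of $\ell\cdot(g-\ell)=\omega^2$. It decreases with $g$ and is at most $\omega$. Set $L(t)=1$ if no gap equals $2\omega$, and $L(t)=\log(e+t)$ otherwise.

For a target $\Sigma_T$, let $\mathbf x=\frac12\log\boldsymbol\lambda_T$, arranged in decreasing order. Its *deficits* are
$$
\Delta_k=\sum_{i\le k}(Td_i-x_i).
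$$
Condition (2) says that all deficits are nonnegative and $\Delta_n=0$.

**Theorem 3.** *For every $D$ and $\omega>0$ there is $\tau=\tau(D,\omega)$ such that the following hold for all $T>0$.*

*(i) If $\Sigma_T\in\mathcal R_\omega(I,D,T)$, then*
$$
\mathbf x\prec T\mathbf d\qquad\text{and}\qquad\sum_{k\in\mathcal W}\frac{\Delta_k}{\ell_k}<T. \tag{5}
$$

*(ii) Conversely, $\Sigma_T\in\mathcal R_\omega(I,D,T)$ whenever*
$$
\mathbf x\prec T\mathbf d\qquad\text{and}\qquad\sum_{k\in\mathcal W}\frac{\Delta_k}{\ell_k}\le T-\tau L(T). \tag{6}
$$

In words, a deficit $\Delta_k$ across a wide gap takes time $\Delta_k/\ell_k$ to produce, and these times add. In part (ii) the target is reached exactly, even when it lies on the boundary of the majorization polytope. The proof is in Section 5.

**Corollary 4.** *For every $\Sigma_0>0$, the sets $\{\mathbf x/T:\Sigma_T\in\mathcal R_\omega(\Sigma_0,D,T)\}$ converge in the Hausdorff metric, as $T\to\infty$, to the polytope*
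$$
\mathcal P_\omega=\Big\{\mathbf p\text{ decreasing}:\ \mathbf p\prec\mathbf d,\ \ \sum_{k\in\mathcal W}\frac1{\ell_k}\sum_{i\le k}(d_i-p_i)\le1\Big\}.
$$

*Proof.* For $\Sigma_0=I$ and large $T$, the set lies in $\mathcal P_\omega$ and contains $(1-\epsilon)\mathcal P_\omega+\epsilon\mathbf d$, where $\epsilon=\tau L(T)/T$. In general,
$$
\lambda_{\min}(\Sigma_0)X_TX_T^\top\le\Sigma_T\le\lambda_{\max}(\Sigma_0)X_TX_T^\top,
$$
so changing the initial covariance changes $\mathbf x$ by a bounded amount. ∎

**Theorem 5.** *Let $D\ne0$ be traceless. The following are equivalent.*

*(a) $\omega>\frac12\max_kg_k$.*

*(b) $\mathcal R_\omega(I,D,T)=\mathcal R(I,D,T)$ for all sufficiently large $T$.*

*(c) There is $\tau'$ such that $\mathcal R(\Sigma_0,D,T)\subseteq\mathcal R_\omega(\Sigma_0,D,T')$ for all $\Sigma_0>0$, $T>0$ and $T'\ge T+\tau'$.*

*For $n\ge3$ they are also equivalent to:*

*(d) Any covariance can be steered to any other of equal determinant, in some finite time, by an admissible protocol.*

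*The same equivalences hold if (3) is replaced by $\|\dot U_t\|\le\omega$.*

The restriction on $n$ in (d) is needed. In the plane every nonzero traceless spectrum is a positive multiple of $\mathbf d$, so the constant gain of [1, Remark 3] suffices when the final time is free. Theorem 5 is proved in Section 6.

## 4 Background and Technical Lemmas

### 4.1 Flow across a wide gap

Fix $k\in\mathcal W$ and write $g=g_k$ and $\ell=\ell_k$. Deficits in this subsection refer to $x_i=\log\sigma_i(Y_T)$. Adding a multiple of $I$ to $D$ changes neither the deficits nor the ratios of singular values. We may therefore write, with blocks of sizes $k$ and $n-k$,
$$
D=\begin{pmatrix}P&0\\0&-Q\end{pmatrix},\quad P,Q\ge\frac g2I,\qquad
\Omega_t=\begin{pmatrix}\Omega_1&-B^\top\\B&\Omega_2\end{pmatrix}.
$$
The only bound used in the next two lemmas is $\|B_t\|\le\omega$. Let $\binom FG$ be the first $k$ columns of $Y_t$. Then $F_0=I$, $G_0=0$, and
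$$
\dot F=(P+\Omega_1)F-B^\top G,\qquad \dot G=BF+(\Omega_2-Q)G. \tag{7}
$$
Let $z(t)$ solve $\dot z=\omega-gz+\omega z^2$ with $z(0)=0$. It increases and stays strictly below the equilibrium $\ell/\omega\le1$.

**Lemma 6 (invariant cone).** *The matrix $F_t$ is invertible, and $Z_t=G_tF_t^{-1}$ satisfies $\|Z_t\|\le z(t)$. Moreover, $\sigma_k(Y_T)>\sigma_{k+1}(Y_T)$ for $T>0$.*

*Proof.* For a unit vector $\mathbf v$, put $a=\|F\mathbf v\|$ and $b=\|G\mathbf v\|$. As long as $a>0$, equation (7) gives, almost everywhere,
$$
\dot a\ge\tfrac g2a-\omega b,\qquad\dot b\le\omega a-\tfrac g2b .
$$
Hence $r=b/a$ satisfies $\dot r\le\omega-gr+\omega r^2$, and $r\le z$ by comparison. Then $\dot a\ge(\frac g2-\omega z)a>0$, so $a$ never vanishes. This proves the first assertion. It also shows that $Y_T$ strictly expands a $k$-dimensional subspace, so $\sigma_k(Y_T)>1$.

The matrix $Y^{-\top}$ solves (4) with $-D$ in place of $D$. The same argument, with the two blocks exchanged, gives $\sigma_{n-k}(Y_T^{-\top})>1$. This means $\sigma_{k+1}(Y_T)<1$. ∎

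For $n=2$ and $g=2\omega$, we have $z(t)=\omega t/(1+\omega t)$, and the proof gives $\Delta_1\le\omega T-\log(1+\omega T)$. The logarithm in (6) therefore cannot be removed in general.

**Lemma 7 (cost of a deficit).** *The number $\theta_k=\omega^2(1+z(T)^2)/(g_k\ell_k)$ is less than $1$, and*
$$
\frac{\Delta_k}{\ell_k}\le\theta_k\,\frac{g_k}{\omega^2}\int_0^T\sum_{i\le k<j}\frac{\Omega_{ij}^2}{d_i-d_j}\,dt. \tag{8}
$$

*Proof.* Put $c=1+z(T)^2$. Since $c<1+\ell^2/\omega^2=g\ell/\omega^2$, we have $\theta_k<1$.

The logarithm of the volume spanned by the first $k$ columns of $Y_t$ is
$$
v_t=\tfrac12\log\det(F^\top F+G^\top G).
$$
It satisfies
$$
\log\det F_T\le v_T\le x_1+\dots+x_k. \tag{9}
$$
Let $E_t$ be the orthogonal projection onto the span of those columns. Then $\dot v_t=\operatorname{tr}(E_t(D+\Omega_t))=\operatorname{tr}(E_tD)$. The diagonal blocks of $E_t$ are $(I+Z^\top Z)^{-1}$ and $ZZ^\top(I+ZZ^\top)^{-1}$. Therefore $\dot v_t=\operatorname{tr}P-\delta_t$, where
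$$
\delta_t=\operatorname{tr}\big(PZ^\top Z(I+Z^\top Z)^{-1}\big)+\operatorname{tr}\big(QZZ^\top(I+ZZ^\top)^{-1}\big).
$$
Index the rows of $Z$ by $j>k$. Lemma 6 and the positivity of $P$ and $Q$ give
$$
c\,\delta_t\ge\operatorname{tr}(PZ^\top Z)+\operatorname{tr}(QZZ^\top)=\sum_{i\le k<j}(d_i-d_j)Z_{ji}^2. \tag{10}
$$
By (7), $\frac d{dt}\log\det F=\operatorname{tr}P-\operatorname{tr}(B^\top Z)$. The two inequalities in (9) thus become
$$
\Delta_k\le\int_0^T\delta_t\,dt\le\int_0^T\operatorname{tr}(B^\top Z)\,dt .
$$
Let $N$ be the integral in (8). By Cauchy–Schwarz and (10), the last expression is at most $N^{1/2}\big(c\int_0^T\delta_t\,dt\big)^{1/2}$. Hence $\Delta_k\le\int_0^T\delta_t\,dt\le cN$, which is (8). ∎

### 4.2 Three planar maneuvers

For $i<j$, take $\Omega_t=u(t)(\mathbf e_j\mathbf e_i^\top-\mathbf e_i\mathbf e_j^\top)$ with $|u|\le\omega$. Outside the $(i,j)$-plane, $Y_t$ agrees with $e^{tD}$. On that plane it equals $e^{t(d_i+d_j)/2}M_t$, where
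$$
\dot M=K_uM,\qquad K_u=\begin{pmatrix}\beta&-u\\u&-\beta\end{pmatrix},\qquad\beta=\frac{d_i-d_j}2,\qquad K_u^2=(\beta^2-u^2)I.
$$
The frame $U_t$ is multiplied on the right by the rotation of this plane through the angle $-\int u\,dt$.

**Lemma 8.**

*(a) Leak. Let $0<u\le\min(\omega,\beta)$ and $\gamma=\sqrt{\beta^2-u^2}$. For every $s\ge0$, some admissible control gives $Y_t=e^{t\mathbf d-s\mathbf e_{ij}}$ at a time*
$$
t\le\frac s{\beta-\gamma}+\begin{cases}c,&\gamma>0,\\ c\log(e+s),&\gamma=0,\end{cases}
$$
*where $c$ depends only on $\beta$ and $u$.*

*(b) Swap. If $\beta<\omega$, some admissible control gives $Y_t=e^{tD/2}Se^{tD/2}$ at some time $t$, where $S$ is the quarter turn of the $(i,j)$-plane.*

*(c) Turn. If $0<\beta<\omega$, there is a fixed duration in which the frame can be rotated in the $(i,j)$-plane through any prescribed angle, ending with $M=I$.*

*Proof.* (a) Apply $-u,u,-u$ for times $a,b,a$, so that $M=e^{aK_{-u}}e^{bK_u}e^{aK_{-u}}$. Here $e^{tK_{\pm u}}=c_tI+s_tK_{\pm u}$, with $c_t=\cosh\gamma t$ and $s_t=\gamma^{-1}\sinh\gamma t$. For $\gamma=0$ read $s_t=t$. Multiplying out gives
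$$
M_{21}=-M_{12}=u\big[s_b(c_a^2-\mu s_a^2)-2c_bs_ac_a\big],\qquad\mu=3\beta^2+u^2.
$$
Given $b\ge0$, put $q=s_b/c_b$. The bracket vanishes when
$$
\frac{s_a}{c_a}=\frac q{1+\sqrt{1+\mu q^2}}.
$$
The right side is less than $1/(\sqrt3\beta)$. This equation therefore defines a continuous function $a(b)\in[0,1/\beta]$ with $a(0)=0$.

With this choice $M$ is diagonal with determinant $1$, and its diagonal entries are positive by continuity in $b$. So $Y_t$ has the required form, with $t=b+2a$ and $s(b)=\beta t-\log M_{11}$.

We have $\|e^{aK_{-u}}\|\le e^{a\beta}$, because the symmetric part of $K_{-u}$ has norm $\beta$. Also $\|e^{bK_u}\|\le c_b+2\beta s_b$. Consequently
$$
s(b)\ge(\beta-\gamma)b-\log\big(1+2\beta\min\{b,1/(2\gamma)\}\big).
$$
Since $s(0)=0$, the intermediate value theorem gives the claim.

(b) For $\beta=0$, rotate through a right angle. For $0<\beta<\omega$, the flows of $K_\omega$ and $K_{-\omega}$ are periodic, so their forward-time products form a group. These two matrices generate the Lie algebra $\mathfrak{sl}(2,\mathbb R)$, so the group is $SL(2,\mathbb R)$. In particular, $M$ can be made the quarter turn $J$. The stated form follows from $e^{tK_0/2}Je^{tK_0/2}=J$.

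(c) For $t\ge\pi/\sqrt{\omega^2-\beta^2}$, the constant controls $u=\pm\sqrt{\beta^2+\pi^2/t^2}$ are admissible and give $M_t=-I$. Use two of them with opposite signs, for durations $t_1$ and $t_2$ with a fixed sum. Then $M=I$, and the net angle is
$$
\sqrt{\beta^2t_1^2+\pi^2}-\sqrt{\beta^2t_2^2+\pi^2}.
$$
If the fixed sum is large enough, this angle takes every value in $[-\pi,\pi]$. ∎

### 4.3 Combining the maneuvers

We say that the *transfer* $\mathbf y\in\mathbb R^n$ *can be made in time* $t$ if some admissible control gives a diagonal $Y_t$ with entries $\pm e^{td_i-y_i}$. Under concatenation, transfers add and times add. Idling, that is $\Omega=0$, makes the zero transfer. Hence a transfer that can be made in time $t$ can be made in any longer time.

The wide gaps divide $\{1,\dots,n\}$ into blocks of consecutive indices. Let $\mathcal G$ be the group of permutation matrices that preserve each block.

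**Lemma 9.** *Let $t\ge0$ and $\mathbf s=\sum_{k\in\mathcal W}s_k\mathbf e_{k,k+1}$, where $s_k\ge0$ and $\sum_ks_k/\ell_k\le t$. For every $\Pi\in\mathcal G$, the transfer*
$$
t(\mathbf d-\Pi\mathbf d)+\Pi\mathbf s \tag{11}
$$
*can be made in time $t+CL(t)$.*

*Proof.* Let $\mathcal C$ be the convex cone generated by the $\mathbf e_{ij}$ with $d_i>d_j$. Lemma 8(a) has two consequences.

- (F1) An element $\sum c_{ij}\mathbf e_{ij}$ of $\mathcal C$, with $c_{ij}\ge0$, can be made in time $C(1+\sum c_{ij})$. For this, use $u=\min(\omega,\beta/2)$ in each plane.
- (F2) For $0\le\theta\le1$, the transfer $\theta\mathbf s$ can be made in time $\theta t+C_0L(t)$. For this, use $u=\omega$ on each wide gap in turn.

Write $\Pi\mathbf e_k=\mathbf e_{\pi(k)}$. For $k\in\mathcal W$ we have $\pi(k)\le k<\pi(k+1)$. Thus $\Pi\mathbf s\in\mathcal C$, with coefficient sum $\sum s_k\le\omega t$.

*A monotone chain of swaps.* Sort the list $\pi(1),\dots,\pi(n)$ by repeatedly exchanging neighbors $a,b$, in that order, with $d_a<d_b$. When no such pair remains, the entry in position $k$ has $d$-value $d_k$. The list can then be brought to $1,\dots,n$ by exchanges across zero gaps. None of these exchanges crosses a wide gap.

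Reading the process backwards gives a chain $I=\Pi_0,\dots,\Pi_N=\Pi$, in which each step is right multiplication by a transposition $(k,k+1)$ with $k\notin\mathcal W$. Each difference $\Pi_{r-1}\mathbf d-\Pi_r\mathbf d$ is either zero or of the form $g_k\mathbf e_{ba}$ with $d_b>d_a$. Therefore
$$
\Pi_r\mathbf d-\Pi\mathbf d\in\mathcal C\qquad(0\le r\le N). \tag{12}
$$

*An excursion.* Perform the swaps of this chain, then make a transfer $\mathbf y$ in time $t'$, then perform the swaps in reverse order. Let $t_\Pi$ be the total duration of the swaps. By Lemma 8(b), each swap acts like an instantaneous signed transposition with idling on both sides. The resulting $Y$ is therefore diagonal, and the logarithms of the moduli of its entries are
$$
\sum_rt_r\Pi_r\mathbf d+\Pi(t'\mathbf d-\mathbf y),
$$
where the $t_r\ge0$ depend only on the chain and sum to $t_\Pi$.

*The two cases.* Put $t_*=t_\Pi+C_0L(t)$. If $t\le t_*$, then (11) lies in $\mathcal C$ by (12), with coefficient sum at most $Ct_*$. Fact (F1) then gives the claim.

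If $t>t_*$, run the excursion with $t'=t-t_\Pi$ and $\mathbf y=(1-t_*/t)\mathbf s$, as (F2) allows. It takes time $t$, and its transfer falls short of (11) by
$$
\sum_rt_r(\Pi_r\mathbf d-\Pi\mathbf d)+\frac{t_*}t\Pi\mathbf s .
$$
By (12), this remainder lies in $\mathcal C$ with coefficient sum at most $CL(t)$. By (F1) it can be made in additional time $CL(t)$. ∎

The last lemma shows that a Birkhoff decomposition of a sorted vector can always give a definite weight to the identity.

**Lemma 10.** *Let $\mathbf x,\mathbf m\in\mathbb R^p$ be decreasing with $\mathbf x\prec\mathbf m$, and let $0\le c\le1/p$. Then $\mathbf x\in c\,\mathbf m+(1-c)\operatorname{Perm}(\mathbf m)$.*

*Proof.* We use induction on $p$, the case $p=1$ being trivial. The set on the right is convex. It contains the constant vector $\bar{\mathbf m}$, which is the average of the $p$ cyclic shifts of $\mathbf m$.

If $\mathbf x\ne\bar{\mathbf m}$, the ray from $\bar{\mathbf m}$ through $\mathbf x$ consists of decreasing vectors. It leaves $\operatorname{Perm}(\mathbf m)$ at a point $\mathbf x'$ where the $k$-th partial-sum inequality is an equality for some $1\le k<p$. The first $k$ and the last $p-k$ entries of $\mathbf x'$ are then separately majorized by those of $\mathbf m$. By induction, with the same $c$, the point $\mathbf x'$ belongs to the set. By convexity, so does $\mathbf x$. ∎

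## 5 Proof of Theorem 3

*(i)* The majorization is (2). If $\mathcal W$ is empty, there is nothing more to prove. Otherwise, sum (8) over $k\in\mathcal W$ and put $\theta=\max_k\theta_k<1$. For each pair $i<j$,
$$
\sum_{k\in\mathcal W,\ i\le k<j}g_k\le d_i-d_j, \tag{13}
$$
so the denominators in (8) cancel. We obtain
$$
\sum_{k\in\mathcal W}\frac{\Delta_k}{\ell_k}\le\frac\theta{\omega^2}\int_0^T\sum_{i<j}\Omega_{ij}^2\,dt\le\theta T<T.
$$

*(ii)* By Remark 2, it suffices to make the transfer $T\mathbf d-\mathbf x$ in time at most $T$. Set
$$
T_0=\sum_{k\in\mathcal W}\frac{\Delta_k}{\ell_k},\qquad\mathbf s=\sum_{k\in\mathcal W}\Delta_k\mathbf e_{k,k+1},\qquad\mathbf m=T\mathbf d-\mathbf s .
$$
On each block, $\mathbf m$ is obtained from $T\mathbf d$ by raising the first entry and lowering the last, so it is decreasing there. The partial sum $\sum_{i\le k}(m_i-x_i)$ vanishes at the end of each block and equals $\Delta_k\ge0$ elsewhere. Thus $\mathbf x\prec\mathbf m$ on each block.

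Applying Lemma 10 on every block with $c=1/n$ gives a convex combination
$$
\mathbf x=\sum_{\Pi\in\mathcal G}\alpha_\Pi\Pi\mathbf m,\qquad\alpha_I\ge\frac1n.
$$
Accordingly,
$$
T\mathbf d-\mathbf x=\alpha_I\mathbf s+\sum_{\Pi\ne I}\big[\alpha_\Pi T(\mathbf d-\Pi\mathbf d)+\Pi(\alpha_\Pi\mathbf s)\big].
$$
Apply Lemma 9 to the first term with $t=\alpha_IT_0$, and to each of the others with $t=\alpha_\Pi T$. The total time is at most
$$
\alpha_IT_0+(1-\alpha_I)T+n!\,CL(T)\le T-\frac{T-T_0}n+n!\,CL(T).
$$
With $\tau=n\cdot n!\,C$, condition (6) makes this at most $T$. ∎

## 6 Controllability and stabilization by rotation

*Proof of Theorem 5.* Suppose that (a) fails, so that some gap $g_k$ is wide. By Lemma 6, every covariance reached from $I$ in positive time has distinct $k$-th and $(k+1)$-st eigenvalues. On the other hand, $I\in\mathcal R(I,D,T)$ by (2). Hence (b) and (c) fail. For $n\ge3$ there is a covariance $\Sigma\ne I$ of determinant $1$ for which these two eigenvalues coincide, so (d) fails too.

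Now assume (a). Then $\mathcal W=\varnothing$ and $L=1$, so (b) follows from Theorem 3(ii). For (c) and (d) we prove a stronger claim.

*Claim. There is $\tau'$ such that every $X\in SL(n,\mathbb R)$ whose logarithmic singular values satisfy $\mathbf x\prec T\mathbf d$ is the transition matrix of an admissible protocol of any duration $T'\ge T+\tau'$.*

By (2), the hypothesis holds for the transition matrix of every unrestricted protocol on $[0,T]$, so the claim gives (c). It also gives (d), because every zero-sum vector is majorized by $T\mathbf d$ for large $T$.

To prove the claim, join $i$ and $j$ by an edge when $d_i$ and $d_j$ are consecutive distinct values of $\mathbf d$. This graph is connected. There is a fixed sequence of its edges such that every element of $SO(n)$ is a product of rotations in the corresponding planes. Indeed, rotations along a spanning tree bring any unit vector to the basis vector of a chosen leaf, and one then removes the leaf and continues by induction. Lemma 8(c) therefore provides a final maneuver, of fixed duration $t_1$ and with a fixed outcome $Y=e^{\mathbf v}$, that rotates the frame by any element of $SO(n)$. The entries of $\mathbf v$ sum to zero.

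Next, let $\mathbf z\prec t\mathbf d$. Write $\mathbf z$ as a convex combination of permutations of $t\mathbf d$ and apply Lemma 9 with $\mathbf s=0$. This makes the transfer $t\mathbf d-\mathbf z$ in time $t+C_1$. The outcome is $Y=He^{\mathbf z+C_1\mathbf d}$, where $H$ is a diagonal sign matrix of determinant $1$. Choose
$$
\mathbf z=\mathbf x-\mathbf v-C_1\mathbf d,\qquad t=T'-t_1-C_1 .
$$
If $T'-T$ exceeds a suitable constant, then $-\mathbf v-C_1\mathbf d\prec(t-T)\mathbf d$, and so $\mathbf z\prec t\mathbf d$. After the final maneuver we have $Y_{T'}=He^{\mathbf x}$.

Write $X=V_1e^{\mathbf x}V_0^\top$ with $V_0,V_1\in SO(n)$. Start from $U_0=V_0$, and use the final maneuver to arrive at $U_{T'}=V_1H$. Then $X_{T'}=U_{T'}Y_{T'}U_0^\top=X$, which proves the claim.

Finally, Lemma 6 uses only $\|B\|\le\omega$, and protocols satisfying (3) also satisfy $\|\dot U_t\|\le\omega$. The proof therefore covers the spectral norm as well. ∎

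We now regard (4) as a problem of stabilization by rotation, with $D$ of arbitrary trace. Let $m$ be the first index in $\mathcal W$, or $m=n$ if there is none.

**Theorem 11.** *Let $r=\min(1,n-m)$ under the constraint $\frac12\|\Omega_t\|_F^2\le\omega^2$, and $r=\min(m,n-m)$ under the constraint $\|\Omega_t\|\le\omega$. Put*
$$
\rho=\frac1m\Big(\sum_{i=1}^md_i-\sum_{j=1}^r\ell(d_{m+1-j}-d_{m+j})\Big).
$$
*Under the respective constraint, every solution of (4) satisfies $\|Y_t\|\ge e^{\rho t}$, and periodic controls achieve exponential growth rates arbitrarily close to $\rho$. In particular, (4) can be exponentially stabilized if and only if $\rho<0$.*

*Proof.* Write $h_j=d_{m+1-j}-d_{m+j}$. Since $x_1\ge(x_1+\dots+x_m)/m$, the lower bound follows from
$$
\Delta_m\le T\sum_{j\le r}\ell(h_j). \tag{14}
$$
For $m=n$ this is Liouville's formula. Under the Frobenius constraint it follows from (5).

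Under the spectral constraint, use the notation of Section 4.1 with $k=m$. By Lemma 6, the function $w_t=\frac12\log\det(F^\top F-G^\top G)$ is well defined, and $w_T\le x_1+\dots+x_m$ by (9). From (7),
$$
\dot w=\operatorname{tr}\big[(I-Z^\top Z)^{-1}(P+Z^\top QZ-B^\top Z-Z^\top B)\big].
$$
Let $z_1\ge\dots\ge z_r$ be the singular values of $Z$. The trace of a product of two symmetric matrices is at least the sum of the products of their oppositely ordered eigenvalues. Applying this to the terms with $P$ and $Q$, and using $\|B\|\le\omega$ for the others, we get
$$
\dot w\ge\operatorname{tr}P+\sum_{j\le r}\frac{h_jz_j^2-2\omega z_j}{1-z_j^2}\ge\operatorname{tr}P-\sum_{j\le r}\ell(h_j).
$$
The last step uses the identity $hz^2-2\omega z+\ell\cdot(1-z^2)=(z\sqrt{h-\ell}-\sqrt\ell)^2$, where $\ell=\ell(h)$. Integration gives (14).

For the converse, run the leaks of Lemma 8(a) with $u=\omega$ simultaneously in the $r$ disjoint planes $(m+1-j,m+j)$. In time $t$ they transfer $\ell(h_j)t-O(\log t)$. Then shift the first $m$ coordinates cyclically by swaps, which takes bounded time.

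After $m$ such rounds, $Y$ is diagonal. Its first $m$ entries have log-modulus $m\rho t+O(\log t)$. The others have log-modulus at most $m(d_{m+1}+\ell_m)t+O(\log t)$, and $d_{m+1}+\ell_m\le d_m-\ell_m\le\rho$. Take $t$ large and repeat periodically. ∎

The speed limit may also be placed on the gain itself.

**Proposition 12.** *Replace (3) by the requirement that $A_t$ be Lipschitz with $\frac12\|\dot A_t\|_F^2\le\nu^2$, where $\nu>0$. Put*
$$
\mathcal W=\{k:g_k^2\ge2\nu\},\qquad\ell_k=\frac{g_k}2-\sqrt{\frac{g_k^2}4-\frac{\nu^2}{g_k^2}},
$$
*and use the logarithmic $L$ when some $g_k^2=2\nu$. Then Theorem 3, Corollary 4 and the equivalences (a)–(d) of Theorem 5 hold, with (a) replaced by $\nu>\frac12\max_kg_k^2$.*

*Proof.* A Lipschitz curve in the orbit of $D$ lifts to a Lipschitz frame $U_t$, and $\dot A=U(D\Omega-\Omega D)U^\top$. The constraint is therefore
$$
\sum_{i<j}(d_i-d_j)^2\Omega_{ij}^2\le\nu^2 .
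$$
At the $k$-th gap it gives $\|B\|\le\nu/g_k$, so Lemmas 6 and 7 apply with $\nu/g_k$ in place of $\omega$. In the summation, (13) is replaced by $\sum_{i\le k<j}g_k^3\le(d_i-d_j)^3$.

The constructions for Theorems 3 and 5 rotate one plane at a time. They carry over with speed limit $\nu/(d_i-d_j)$ in the $(i,j)$-plane, and with any fixed speed when $d_i=d_j$. ∎

## 7 Numerical Example

Take $D=\operatorname{diag}(2,0,-2)$, the gain used in [1, Section 8], and $\Sigma_0=I$. Both gaps equal $2$, so the critical speed is $\omega=1$.

For $\omega\le1$ we have $\ell_1=\ell_2=1-\sqrt{1-\omega^2}$ and $\Delta_1+\Delta_2=4T-(x_1-x_3)$. The new inequality in (5) is then a lower bound on the condition number:
$$
\frac{\lambda_{\max}(\Sigma_T)}{\lambda_{\min}(\Sigma_T)}>\exp\Big(2T\big(3+\sqrt{1-\omega^2}\big)\Big).
$$
By Corollary 4 the rate in the exponent is sharp. For instance, a target with eigenvalues $(9,1,\frac19)$ is reachable without a speed limit at every $T\ge\frac14\log9\approx0.549$. With $\omega\le1$ it is not reachable at any $T\ge\frac13\log9\approx0.732$.

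The transition at $\omega=1$ is discontinuous. In the coordinates $(\Delta_1,\Delta_2)/T$, the limit shapes are as follows.

| Speed | Vertices of $\mathcal P_\omega$ | Area | Least growth rate $\rho$ |
|---|---|---|---|
| $\omega=0.6$ | $(0,0),(0.2,0),(0,0.2)$ | $0.02$ | $1.8$ |
| $\omega=1$ | $(0,0),(1,0),(0,1)$ | $0.5$ | $1$ |
| $\omega>1$ | $(0,0),(1,0),(2,2),(0,1)$ | $2$ | $0$ |

At $\omega=1$ the condition number must exceed $e^{6T}$. At any higher speed the ellipsoid can be returned exactly to a sphere.

A constant rotation does much worse. If $\Omega$ is constant, $D$ is traceless and $Y_t$ stays bounded, then the eigenvalues of $D+\Omega$ are purely imaginary. Hence $\|D\|_F^2-\|\Omega\|_F^2=\operatorname{tr}\big((D+\Omega)^2\big)\le0$, which here requires $\omega\ge2$. For $n$ eigenvalues with unit spacing it requires $\omega\ge\sqrt{n(n^2-1)/24}$, whereas a time-varying rotation needs only $\omega>\frac12$.

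## 8 Conclusion

For steering from an isotropic covariance, the speed limit (3) adds one linear inequality to the majorization condition of [1]. That inequality is sharp up to a bounded time margin, or a logarithmic one when a gap equals $2\omega$. A gap drops out of the inequality as soon as the speed exceeds half its size. When all gaps have dropped out, a nonzero traceless gain can reproduce the outcome of every unrestricted protocol with a bounded delay.

We have not optimized the constants $\tau$ and $\tau'$, and we have not determined the exact reachable set at short horizons. Under a limit on the spectral norm, Theorems 5 and 11 give the threshold and the optimal decay rate. The full limit shape in that case remains open, since several planes can then turn at full speed at once.
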